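# The Distance Alone Suffices for Approachability Exactly When the Norm Has No Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Blackwell approachability for a player who is told one number after each round: the distance from the average payoff to the target set. We show that every approachable convex set remains approachable if and only if the norm has no *corner*, meaning a unit vector with three linearly independent supporting functionals. Without corners, a single deterministic strategy succeeds with no knowledge of the payoffs, the target or the norm. With a corner, as in $\ell_1$ or $\ell_\infty$ in dimension three or more, there is a finite game in which even a randomized player who knows the game stays at constant expected distance from the target. In particular, a player who sees only the value of the worse of two objectives can control both at nearly Blackwell's rate, while with three objectives convergence can fail.

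## 1 Introduction

An agent with several objectives is often judged by a single score. A scheduler may be told the load of the busiest machine, and a firm may be told how far it is from compliance. The score measures how badly things are going, but does not say in which direction.

Blackwell's Approachability Theorem [3] is the basic guarantee for such an agent. It identifies the convex sets toward which a player can steer an average vector payoff against any opponent. Abernethy, Bartlett and Hazan [1] proved that this task is equivalent to no-regret learning. Their reductions match two scores, the *distance* of an approachability algorithm and the *regret* of a learner. They also note that the distance may be taken in any norm, and they use $\ell_1$ for their calibration algorithm.

We ask whether these scores are enough to play by. For regret the answer is yes. The increase in regret on a round is the cost just paid, minus a bounded quantity that does not depend on the current action. A learner who sees only its regret therefore has bandit feedback, and can run a bandit algorithm such as that of [4]. The equivalence suggests that a player who sees only the distance should likewise be able to approach.

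The truth depends on the norm. In the classical theory the norm affects only constants, because all norms on $\mathbb R^d$ are equivalent. With distance feedback it decides whether Blackwell's theorem holds at all. Nor is smoothness the dividing line: the unit ball may have edges, but it must not have corners (Theorem 1).

Each half of the proof has a short explanation. With two objectives, the player can keep the first below a threshold, so that any score above the threshold is a measurement of the second. We show that every norm without corners looks like this case at most time scales. With three objectives, the adversary can move payoff between the two lower coordinates without changing the score. This lets it create ties, and each tie lets it hide which objective is in the lead.

Our general strategy is an existence result, and we give no rate for it. We give efficient strategies with explicit rates for two objectives and for the Euclidean norm.

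**Related work.** Approachability under partial monitoring was characterized by Perchet [13]; see also [10]. There the signal depends on the current pair of actions, whereas ours depends on the whole past through an unobserved average. The closest work is that of Mannor, Perchet and Stoltz [9] on unknown games, where the player does not know the payoff function but observes the payoff vectors. Marinov et al. [11] obtain rates $T^{-1/4}$ and $T^{-1/3}$ against an opponent whose action set is unknown but whose moves are observed. Both papers pursue more ambitious targets than ours. General norms [14] and the makespan objective [6] have also been studied with observed payoffs. We know of no earlier result, positive or negative, for distance feedback.

We borrow several techniques. The potential in Lemma 4 is of drift-plus-penalty type [12], with an exponential term as in Sinha and Vaze [15]; we add a threshold that makes its multiplier observable. Keeping a rule until it fails a test is familiar from regret testing [7]. Lemma 6 is a pigeonhole argument in the manner of quantitative differentiation [5]. Section 5 restarts a scalar learner in blocks, as in [9].

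## 2 Preliminaries

### 2.1 Blackwell Approachability

We use the model of [1]. A game consists of compact convex sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ and a biaffine payoff $\ell:\mathcal X\times\mathcal Y\to\mathbb R^d$. For a closed convex set $S$, the following conditions are equivalent [1, Lemma 1].

- *Response-satisfiability:* for each $y$ there is an $x$ with $\ell(x,y)\in S$.
- *Halfspace-satisfiability:* for each affine function $g$ with $g\le0$ on $S$, there is an $x$ with $g(\ell(x,y))\le0$ for all $y$. We say that this $x$ *satisfies* $g$.

By Blackwell's theorem, they hold exactly when a player who observes the opponent's moves can approach $S$.

An *instance* consists of a game, a response-satisfiable set $S$ and a norm on $\mathbb R^d$. Let $P$ be the convex hull of all payoffs. The instance is *normalized* if $P$ has diameter at most $1$, which rescaling always achieves. We write
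$$f=\operatorname{dist}(\cdot,S),\qquad \ell_t=\ell(x_t,y_t),\qquad \bar z_t=\frac1t\sum_{s\le t}\ell_s,\qquad D_t=f(\bar z_t),\qquad \rho_t=tD_t,$$
with $\rho_0=0$.

**Definition 1.** A *distance strategy* chooses $x_t$ as a function of $D_1,\dots,D_{t-1}$ and, if it is randomized, of a private random seed.

The adversary chooses $y_t$ knowing the earlier rounds, but without seeing $x_t$ or the seed.

### 2.2 Corners and Tangents

A functional $\theta$ *norms* a unit vector $v$ if $\|\theta\|_*=\langle\theta,v\rangle=1$.

**Definition 2.** A *corner* is a unit vector normed by three linearly independent functionals.

These are the multi-smooth points of order at least three, in the terminology of [8]. The functionals norming $v$ form a compact convex subset of a hyperplane that misses the origin. So $v$ is not a corner exactly when they form a point or a segment.

Smooth norms have no corners. Neither do norms on the plane, or the norm $\max(\|u\|_2,\|v\|_2)$ on a product of two Euclidean spaces. Every polyhedral norm in dimension at least three has corners.

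**Theorem 1.**

1. *For every norm with a corner, there are a normalized instance with polytopes $\mathcal X,\mathcal Y$, an adversary and a constant $c>0$ such that every distance strategy has $\mathbb E D_T\ge c$ for all $T\ge1$.*
2. *For every $\mathcal X$ there is a deterministic distance strategy with the following property. In every normalized instance with action set $\mathcal X$ whose norm has no corner, $D_T\to0$ uniformly over the sequences $y_1,y_2,\dots$.*

For $d\ge3$, every norm can be approximated both by smooth norms and by polyhedral norms. An arbitrarily small change in the norm can therefore change the answer.

A *tangent at $z\in P$* is an affine function $g$ with $g\le f$ on $\mathbb R^d$ and $g(z)=f(z)$. Tangents are nonpositive on $S$, so every nonnegative combination of tangents can be satisfied. Proofs omitted from the text are in the appendix.

**Lemma 1.** *In a normalized instance, $0\le f\le1$ on $P$, every tangent maps $P$ into $[-1,1]$, and $|\rho_t-\rho_{t-1}|\le1$. If the norm has no corner and $f(z)>0$, then the tangents at $z$ form a possibly degenerate segment*
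$$g_\alpha=(1-\alpha)g_0+\alpha g_1,\qquad \alpha\in[0,1].$$

## 3 Corners Prevent Approachability

We first treat the $\ell_\infty$ norm on $\mathbb R^3$, with $S=(-\infty,0]^3$. The player chooses a probability vector $w\in\mathbb R^3$ and numbers $p_{ij}\ge0$, for $i\ne j$, with $p_{ij}+p_{ji}=1$. The adversary chooses a mixture of the following sixteen moves, listed with their payoffs:
$$\mathrm{trade}(i,j)=w_je_i-w_ie_j,\qquad \mathrm{shift}(i,j)=p_{ij}(e_i-e_j),\qquad \mathrm{burn}(i)=-e_i,\qquad 0.$$

The set $S$ is halfspace-satisfiable. It suffices to satisfy $\langle\theta,\cdot\rangle$ for each probability vector $\theta$. Take $w=\theta$, and let $p_{ij}$ be $1$, $1/2$ or $0$ according as $\theta_i$ is less than, equal to or greater than $\theta_j$. Every move then has nonpositive inner product with $\theta$.

**Proposition 1.** *In this game, every distance strategy has $\mathbb E D_T\ge1/5292$ for all $T\ge1$ against the adversary of Algorithm 1.*

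Let $Z$ be the cumulative payoff, and put
$$M=\max_iZ_i,\qquad G=\sum_i(M-Z_i),\qquad \Phi=3M+2\sum_iZ_i.$$
Note that $\Phi\le9M$. The adversary alternates two stages. A *split* uses up a tie to increase $\Phi$, and a *merge* creates a new tie. Initially $Z=0$, so there is a tie.

> **Algorithm 1: The adversary.** Repeat forever:
>
> **Split.** Take two coordinates equal to $M$, and let $k$ be the third. Name the two $(i,j)$ in uniformly random order. Set $L=\lfloor G\rfloor+1$, and for $L$ rounds play
> $$\tfrac13\,\mathrm{trade}(i,k)+\tfrac23\,\mathrm{trade}(k,j).$$
>
> **Merge.** If two coordinates equal $M$, skip this stage. Otherwise let $i$ be the largest coordinate, and repeat the following *attempt* until it succeeds.
>
> - Name the other two coordinates $(j,k)$ in uniformly random order.
> - Play $\frac1{12}\,\mathrm{shift}(j,k)$ for at most $\lfloor12G\rfloor+1$ rounds.
> - As soon as $Z_j\ge Z_i$, the attempt succeeds. Play $(Z_j-Z_i)\,\mathrm{burn}(j)$ for one round and end the merge.

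Fractions of a move are mixtures with the zero move. The maximum $M$ never decreases, except when a burn undoes the overshoot of the preceding round. Hence $M\ge0$, and the feedback $\rho_t$ equals the current value of $M$.

**Lemma 2.** *Condition on the player's seed and on the history before a split. Each round of the split increases $\Phi$ by at least $1/3$ in expectation. At the end of the split, $G<4L$.*

*Proof.* In each round,
$$\Delta Z_i=\tfrac13w_k,\qquad \Delta Z_j=-\tfrac23w_k,\qquad \Delta Z_k=\tfrac23w_j-\tfrac13w_i.$$
Coordinate $k$ starts $G\ge L-1$ below the maximum and rises by at most $2/3$ per round. So $M=Z_i$ at the start of each of the $L$ rounds.

During the first $L-1$ rounds the feedback therefore increases by $w_k/3$, whichever order was drawn. By induction, all $L$ actions of the player are the same under the two orders. Averaging over the order gives $\mathbb Ew_i=\mathbb Ew_j=(1-w_k)/2$. Since $\Delta M\ge w_k/3$ in every round,
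$$\mathbb E\,\Delta\Phi\ \ge\ w_k+2\left(-\frac{w_k}3+\frac{1-w_k}6\right)=\frac13.$$

Finally, $\Delta M\le2/3$ and $\Delta(Z_1+Z_2+Z_3)\ge-1/3$, so $\Delta G\le3$. Since $G<L$ at the start, $G<4L$ at the end. ∎

**Lemma 3.** *Condition on the seed and on the history before a merge that follows a split of length $L$. The expected length of the merge is at most $97L$. Throughout the merge, $\Phi$ is at least its initial value minus $1/6$.*

*Proof.* A failed attempt changes neither $M$ nor $G$. By Lemma 2, each attempt has at most $r=\lfloor12G\rfloor+1\le48L$ shift rounds.

Condition on the history before an attempt. Let $p^1,\dots,p^r$ be the choices the player would make if the feedback $\rho_t$ stayed at $M$. Then
$$\frac1{12}\sum_{s\le r}p^s_{jk}+\frac1{12}\sum_{s\le r}p^s_{kj}=\frac r{12}>G=(M-Z_j)+(M-Z_k).$$
For at least one of the two orders, these choices carry the rising coordinate up to $M$. Under that order the feedback does stay at $M$ until this happens, so the player does make these choices. Each attempt thus succeeds with conditional probability at least $1/2$. The expected length is at most $2\cdot48L+1\le97L$.

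Shifts preserve the sum of the coordinates, and the single burn lowers it by at most $1/12$. The maximum never falls below its value at the start of the merge. This gives the bound on $\Phi$. ∎

*Proof of Proposition 1.* Let $N_T$ be the number of split rounds among the first $T$ rounds. Each merge that begins by round $T$ follows its own completed split, which has at least one round. By Lemmas 2 and 3,
$$\mathbb E\,\Phi_T\ge\tfrac13\mathbb EN_T-\tfrac16\mathbb EN_T=\tfrac16\mathbb EN_T.$$
Whether a merge begins by round $T$ is determined before it starts. So Lemma 3 bounds the expected total length of these merges by $97\,\mathbb EN_T$, and hence $T\le98\,\mathbb EN_T$. We conclude that
$$\mathbb E\rho_T\ge\frac{\mathbb E\Phi_T}9\ge\frac T{9\cdot6\cdot98}=\frac T{5292}.\qquad∎$$

*Proof of Theorem 1(1).* Let $\theta_1,\theta_2,\theta_3$ be linearly independent functionals norming $v$. Put $S'=\{z:\langle\theta_i,z\rangle\le0\text{ for }i=1,2,3\}$ and
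$$\mu(z)=\max\{0,\langle\theta_1,z\rangle,\langle\theta_2,z\rangle,\langle\theta_3,z\rangle\}.$$
We have $\operatorname{dist}(z,S')\ge\mu(z)$ because $\|\theta_i\|_*=1$. Equality holds because $z-\mu(z)v\in S'$.

Choose a linear map $A:\mathbb R^3\to\mathbb R^d$ with $\langle\theta_i,Au\rangle=u_i$ for all $u$ and $i$. It maps $S$ into $S'$, so $S'$ is response-satisfiable for the payoff $A\ell$. The distances in this game equal those of Proposition 1. Since $S'$ is a cone, normalizing the payoff multiplies them by a positive constant. ∎

The reverse Fatou lemma gives $\mathbb E\limsup_TD_T\ge c$. For a deterministic player there is thus a fixed sequence $y_1,y_2,\dots$ along which approachability fails.

## 4 Approachability Without Corners

### 4.1 Two Objectives

The following lemma controls two quantities with a multiplier computed from their maximum alone.

**Lemma 4.** *Let $H\ge1$ be an integer, $B\ge2$ and $\gamma\in[0,1]$. Put*
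$$R=H(\gamma+3/B),\qquad \lambda(u)=e^{(u-R)_+/B}-1.$$
*Let $a_s,b_s$, for $0\le s\le H$, have $a_0,b_0\le0$ and increments in $[-1,1]$. Write $m_s=\max(a_s,b_s)$. If*
$$\Delta a_s+\lambda(m_{s-1})\,\Delta b_s\le\gamma\qquad(1\le s\le H),$$
*then $m_H\le R+B\log(1+2H/B)$.*

*Proof.* Define
$$\chi(b)=\int_{-\infty}^b\lambda(u)\,du=B\lambda(b)-(b-R)_+\ge0,\qquad \Psi_s=a_s-a_0+\chi(b_s).$$
We prove $\Psi_s\le s(\gamma+3/B)$ by induction, starting from $\Psi_0=0$.

The bound at time $s-1$ gives $a_{s-1}\le R$. Since $\lambda$ is nondecreasing and vanishes up to $R$, it follows that $\lambda(m_{s-1})=\lambda(b_{s-1})$. Call this number $\lambda$, and put $E=\Delta a_s+\lambda\Delta b_s\le\gamma$.

Within distance $1$ of $b_{s-1}$, the derivative $\chi'$ is Lipschitz with constant $e^{1/B}(1+\lambda)/B\le2(1+\lambda)/B$. Also $\lambda|\Delta b_s|\le|E|+1$. Therefore
$$\Delta\Psi_s\le E+\frac{(1+\lambda)(\Delta b_s)^2}B\le E+\frac{2+|E|}B\le\gamma+\frac3B.$$
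The last step uses that $E+|E|/B$ is increasing in $E$. This completes the induction.

We obtain $a_H\le R$ and $\chi(b_H)\le R+H$. If $b_H>R$, then $B\lambda(b_H)\le H+b_H\le2H$, which is the claimed bound. ∎

**Corollary 1.** *Suppose payoffs lie in $[-1,1]^2$ and $S=(-\infty,0]^2$ is response-satisfiable. For a given horizon $T\ge9$, a deterministic player who sees only $\ell_\infty$ distances can guarantee $D_T=O(\sqrt{\log T/T})$, using one call to a halfspace oracle per round.*

*Proof.* Take $H=T$, $B=\sqrt{T/\log T}$ and $\gamma=0$. In round $t$, satisfy the function $z\mapsto z_1+\lambda(\rho_{t-1})z_2$. Apply Lemma 4 to the coordinates of the cumulative payoff. Here $\rho_t=(m_t)_+$, so $\lambda(\rho_t)=\lambda(m_t)$. ∎

### 4.2 Reduction to Two Objectives

Late in the game the average payoff moves slowly. Over a bounded number of rounds, all relevant tangents are then close to one segment.

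**Lemma 5.** *Fix a normalized instance whose norm has no corner, a number $\varepsilon>0$ and an integer $\tau\ge1$. There is a $t_0$ such that the following holds whenever $t\ge t_0$ and $D_t\ge\varepsilon$. There are tangents $g_0,g_1$ at a common point, and a convex function $\varphi:\mathbb R\to\mathbb R$ with slopes in $[0,1]$, such that every continuation of play satisfies*
$$|\rho_s-A_s-\varphi(W_s)|\le1\qquad(t\le s\le t+\tau),$$
*where*
$$A_s=\sum_{t<u\le s}g_0(\ell_u),\qquad W_s=\sum_{t<u\le s}(g_1-g_0)(\ell_u).$$

The function $\varphi$ may have many kinks, or may be curved. At most scales, however, it has essentially one kink in any interval.

**Lemma 6.** *Let $\varphi$ be convex with slopes in $[0,1]$, let $q\ge1$ be an integer, and let $L_j=L_0(2q)^j$ with $L_0>0$. Call $j$* good *if, on every interval of length $2L_j$, the function $\varphi$ is within $2L_j/q$ of a maximum of two affine functions with slopes in $[0,1]$. At most $q^2$ indices are not good.*

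### 4.3 The Universal Strategy

The player knows neither the good scales nor the actions that satisfy the tangents. It gives all scales equal time, and searches for the actions by trial and error.

Given $\varepsilon\in(0,1)$, fix the following in order.

1. Choose $\beta\in(0,1)$ with $\beta\log(1+2/\beta)\le\varepsilon/4$.
2. Choose $\delta>0$, with $1/\delta$ an integer, such that $\delta e^{1/\beta}(1+3/\beta)\le\varepsilon/8$.
3. Choose a finite set $\mathcal X_\delta\subset\mathcal X$ such that every $x\in\mathcal X$ has a *representative* $x'\in\mathcal X_\delta$ with $|h(x)-h(x')|\le\delta$ for all affine $h:\mathcal X\to[-1,1]$. Such a set exists because these functions form a bounded subset of a finite-dimensional space, and so are uniformly Lipschitz.
4. Call a map $F:\{-1/\delta,\dots,1/\delta\}\to\mathcal X_\delta$ a *table*. Arrange the tables in a cycle, and let $N$ be their number.
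5. Set $K=\lceil N/\varepsilon\rceil$, $q=8K/\delta$, $J=\lceil q^2/\varepsilon\rceil$ and $H_j=(2q)^j$.

These choices depend only on $\mathcal X$ and $\varepsilon$. The same tables serve at every scale, which is what allows $q$ to be chosen after $N$.

> **Algorithm 2: Block$(\varepsilon)$.** Start with any table $F$. For $j=1,\dots,J$, run $KH_J/H_j$ *trials* of length $H=H_j$. A trial starting after round $s_0$ proceeds as follows.
>
> - In rounds $s=s_0+1,\dots,s_0+H$, play
> $$x_s=F\left(\left\lfloor\frac{\rho_{s-1}-\rho_{s_0}}{\delta H}\right\rfloor\right).$$
> - If $\rho_{s_0+H}-\rho_{s_0}>\varepsilon H$, the trial *fails*, and $F$ is replaced by the next table in the cycle.

By Lemma 1, the argument of $F$ is always in its domain. The block has length $\tau(\varepsilon)=JKH_J$.

**Proposition 2.** *Fix a normalized instance whose norm has no corner, and fix $\varepsilon\in(0,1)$. There is a $t_0$ such that, if Block$(\varepsilon)$ starts after round $t\ge t_0$ and $D_t\ge\varepsilon$, then*
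$$\rho_{t+\tau(\varepsilon)}-\rho_t\le3\varepsilon\,\tau(\varepsilon).$$

*Proof.* Apply Lemma 5 with $\tau=\tau(\varepsilon)$, and then Lemma 6 with $L_j=2KH_j$. Fix a good index $j$ and write $H=H_j$. Note that $H\ge2/\delta$. Group the trials of this length into *windows* of $K$ consecutive trials.

*Each window has two objectives.* The increments of $W_s$ are at most $2$ in absolute value. During a window, $W_s$ therefore stays within $L_j$ of its initial value. On that interval, approximate $\varphi(W)$ by $\max(\alpha W+c,\alpha'W+c')$ as in Lemma 6. Put
$$a_s=A_s+\alpha W_s+c,\qquad b_s=A_s+\alpha'W_s+c'.$$
Their increments are $g_\alpha(\ell_s)$ and $g_{\alpha'}(\ell_s)$, which lie in $[-1,1]$. Throughout the window,
$$|\rho_s-\max(a_s,b_s)|\le1+\frac{4KH}q\le\delta H.\tag{1}$$

*One table never fails in the window.* Take $R$ and $\lambda$ from Lemma 4, with $B=\beta H$ and $\gamma=\varepsilon/8$. The choice of $\delta$ gives $\delta\le\varepsilon\beta/24$. Hence $B\ge48/\varepsilon$ and $R\le\varepsilon H/4$. On $(-\infty,H]$ we have $1+\lambda\le e^{1/\beta}$, and $\lambda$ is Lipschitz with constant $e^{1/\beta}/B$.

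Let $F^*(i)$ be the representative of an action satisfying $g_\alpha+\lambda(i\delta H)g_{\alpha'}$. Consider a trial in the window that uses $F^*$ and starts after round $s_0$. Subtract $\max(a_{s_0},b_{s_0})$ from both sequences, and let $m_s$ be their new maximum. By (1),
$$|m_s-(\rho_s-\rho_{s_0})|\le2\delta H.$$
So the index $i$ used in round $s$ satisfies $|m_{s-1}-i\delta H|\le3\delta H$. Both $m_{s-1}$ and $i\delta H$ are at most $H$. It follows that
$$\begin{aligned}\Delta a_s+\lambda(m_{s-1})\Delta b_s&\le\delta\bigl(1+\lambda(i\delta H)\bigr)+|\lambda(m_{s-1})-\lambda(i\delta H)|\\&\le\delta e^{1/\beta}(1+3/\beta)\le\gamma.\end{aligned}$$
By Lemma 4, $m_s\le\varepsilon H/2$ at the end of the trial. Thus $\rho$ has increased by at most $\varepsilon H/2+2\delta H\le\varepsilon H$, and the trial does not fail.

*Summing over the block.* Once the cycle reaches $F^*$, it stays there for the rest of the window. So fewer than $N$ trials fail, and each of them increases $\rho$ by at most $H$. The increase over the window is at most $(N+\varepsilon K)H\le2\varepsilon KH$. The good indices therefore contribute at most $2\varepsilon\tau$ in total. The other indices occupy at most $q^2KH_J\le\varepsilon\tau$ rounds, and contribute at most $1$ per round. ∎

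*Proof of Theorem 1(2).* The strategy proceeds in steps. Suppose a step begins after round $t\ge1$ and $D_t>0$. Let $\varepsilon$ be the largest power of $1/2$ that is at most $D_t/6$. If $\tau(\varepsilon)\le\sqrt t$, the step is Block$(\varepsilon)$. In all other cases, the step is one round of a fixed action.

Fix an instance and $\eta>0$. Only finitely many values of $\varepsilon$ arise when $D_t\ge\eta$. So there is a $t^*$ such that every step with $t\ge t^*$ and $D_t\ge\eta$ is a block covered by Proposition 2. Suppose such a step ends at $t'=(1+u)t$, where $u\le1$. Then
$$\rho_{t'}\le\rho_t(1+u/2)\le\rho_t(1+u)^{3/4},\qquad\text{so}\qquad D_{t'}\le D_t\,(t/t')^{1/4}.\tag{2}$$

Let $T\ge16$ satisfy $\sqrt T\ge t^*$, and consider the step boundaries in $[\sqrt T,T]$. During a step from such a boundary $t$, the average payoff moves by at most $\sqrt t/t\le T^{-1/4}$. The same bound holds for the change in $D$.

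If $D<\eta$ at one of these boundaries, then (2) and induction give $D\le\eta+T^{-1/4}$ at all later ones. Otherwise (2) applies from the first boundary, which is at most $2\sqrt T$, to the last, which is at least $T/2$. In both cases,
$$D_T\le\eta+2T^{-1/4}+(4/\sqrt T)^{1/4}.$$
Neither $t^*$ nor this bound depends on the adversary, and $\eta$ was arbitrary. ∎

## 5 Efficient Approachability via Bandit Learning

For the Euclidean norm, a bandit learner can replace the search over tables. In the reduction of [1] the learner chooses halfspaces. Here it chooses the actions themselves, and no halfspace oracle is needed.

A *bandit learner* on $\mathcal X$ faces adaptively chosen convex losses $h_s:\mathcal X\to[-1,1]$ and sees only $h_s(x_s)$. It has regret $\mathrm{Reg}(\tau)\ge0$ if
$$\mathbb E\sum_{s\le\tau}\bigl(h_s(x_s)-h_s(x^*)\bigr)\le\mathrm{Reg}(\tau)\qquad\text{for each fixed }x^*\in\mathcal X.$$

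**Proposition 3.** *In a normalized Euclidean instance, run a bandit learner on the observed losses $\rho_s-\rho_{s-1}$, restarting it every $\tau\le T$ rounds. Then*
$$\mathbb ED_T\le\frac{\mathrm{Reg}(\tau)}\tau+4\sqrt{\frac\tau T}.$$

Bubeck, Eldan and Lee [4] give a polynomial-time learner with $\mathrm{Reg}(\tau)=\mathrm{poly}(n,\log\tau)\sqrt\tau$; see [2] for a better dependence on $n$. Taking $\tau=\lceil\sqrt T\rceil$ gives
$$\mathbb ED_T\le\mathrm{poly}(n,\log T)\,T^{-1/4},$$
independently of $d$. We do not claim that this exponent is optimal.

## References

1. J. Abernethy, P. L. Bartlett and E. Hazan. Blackwell approachability and low-regret learning are equivalent. arXiv:1011.1936, 2010.
2. A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
3. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
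4. S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. arXiv:1607.03084, 2016.
5. J. Cheeger. Quantitative differentiation: a general formulation. *Comm. Pure Appl. Math.*, 2012.
6. E. Even-Dar, R. Kleinberg, S. Mannor and Y. Mansour. Online learning for global cost functions. *COLT*, 2009.
7. D. P. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 2006.
8. R. Khalil and A. Saleh. Multi-smooth points of finite order. *Missouri J. Math. Sci.*, 2005.
9. S. Mannor, V. Perchet and G. Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. arXiv:1402.2043, 2014.
10. S. Mannor, V. Perchet and G. Stoltz. A primal condition for approachability with partial monitoring. arXiv:1305.5399, 2013.
11. T. V. Marinov, M. Mohri, P. Okoroafor, J. Schneider and J. Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.
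12. M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.
13. V. Perchet. Approachability of convex sets in games with partial monitoring. *J. Optim. Theory Appl.*, 2011.
14. N. Shimkin. An online convex optimization approach to Blackwell's approachability. arXiv:1503.00255, 2015.
15. A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

## A Proofs

*Proof of Lemma 1.* The set $P$ meets $S$ and has diameter at most $1$, so $0\le f\le1$ on $P$. Since $f$ is $1$-Lipschitz, the slope of a tangent $g$ at $z$ has dual norm at most $1$. On $P$ we therefore have $-1\le g(z)-1\le g\le f\le1$.

Clearly $0\le\rho_1\le1$. For $t\ge2$, let $g$ and $g'$ be tangents at $\bar z_{t-1}$ and $\bar z_t$. Then
$$\rho_{t-1}+g(\ell_t)=t\,g(\bar z_t)\le\rho_t=t\,g'(\bar z_t)\le\rho_{t-1}+g'(\ell_t),\tag{3}$$
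which bounds the increments.

Now suppose $f(z)>0$, and let $z^\circ$ be a nearest point of $S$. If a tangent $g$ at $z$ has slope $\theta$, then
$$0\ge g(z^\circ)=\|z-z^\circ\|-\langle\theta,z-z^\circ\rangle.$$
So $\theta$ norms $(z-z^\circ)/\|z-z^\circ\|$. The slopes of the tangents at $z$ thus form a nonempty compact convex subset of a segment. Each tangent at $z$ depends affinely on its slope, and the claim follows. ∎

*Proof of Lemma 5.* Each $z\in P$ has a radius $r(z)>0$ with the following property: every tangent at a point within $r(z)$ of $z$ is, uniformly on $P$, within $1/\tau$ of a tangent at $z$. Otherwise there would be counterexamples at points converging to $z$. Their slopes are bounded, so a subsequence would converge to a tangent at $z$, a contradiction.

Cover the compact set $\{z\in P:f(z)\ge\varepsilon\}$ by finitely many open balls, with centers $z$ in this set and radii $r(z)/2$. Let $r$ be the least of these radii, and put $t_0=\tau/r$.

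Suppose $t\ge t_0$ and $D_t\ge\varepsilon$. Let $z$ be the center of a ball containing $\bar z_t$. For $t\le s\le t+\tau$ we have $\|\bar z_s-\bar z_t\|\le\tau/t\le r$. Hence $\bar z_s$ is within $r(z)$ of $z$.

Let $\mathcal G$ be the set of tangents at points within $r(z)$ of $z$. Every member is at most $f$, and some member is tangent at $\bar z_s$. Therefore
$$\rho_s=\max_{g\in\mathcal G}s\,g(\bar z_s)=\max_{g\in\mathcal G}\Bigl[t\,g(\bar z_t)+\sum_{t<u\le s}g(\ell_u)\Bigr].$$
By Lemma 1, the tangents at $z$ form a segment $(g_\alpha)$. For each $g\in\mathcal G$, choose $\alpha(g)\in[0,1]$ with $|g-g_{\alpha(g)}|\le1/\tau$ on $P$. The sum in the display is then within $1$ of $A_s+\alpha(g)W_s$. So the lemma holds with
$$\varphi(W)=\sup_{g\in\mathcal G}\bigl[t\,g(\bar z_t)+\alpha(g)W\bigr],$$
which is finite and convex, with slopes in $[0,1]$. ∎

*Proof of Lemma 6.* Round the right derivative of $\varphi$ down to a multiple of $1/q$, and integrate. The result $\psi$ is convex and piecewise affine, with at most $q$ breakpoints, and $\varphi-\psi$ is $(1/q)$-Lipschitz.

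The intervals $(L_j/q,\,2L_j]$ are disjoint. So at most $q^2$ of them contain the distance between two breakpoints. We show that every other index $j$ is good.

Let $I$ be an interval of length $2L_j$. Add a constant to $\psi$ so that it agrees with $\varphi$ at the midpoint of $I$. Then $|\varphi-\psi|\le L_j/q$ on $I$. If $I$ contains no breakpoint, then $\psi$ is affine on $I$ and we are done.

Otherwise the breakpoints in $I$ span an interval $I'$ of length at most $L_j/q$. Take the affine pieces of $\psi$ immediately to the left and to the right of $I'$. Their maximum equals $\psi$ on $I\setminus I'$. It is within $L_j/q$ of $\psi$ on $I'$, because all slopes lie in $[0,1]$. The total error is at most $2L_j/q$. ∎

*Proof of Proposition 3.* Let $h_s(x)$ be the value that $\rho_s-\rho_{s-1}$ would take if $x$ were played against $y_s$. This function is convex, and it takes values in $[-1,1]$ by Lemma 1.

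Condition on the history before a block that starts after round $t$, and suppose $\rho_t>0$. Let $\pi$ be the projection onto $S$, and put $z^\circ=\pi(\bar z_t)$. The tangent at $\bar z_t$ is $\langle\theta,\cdot-z^\circ\rangle$, where $\theta=(\bar z_t-z^\circ)/D_t$. Let $x^*$ satisfy it. We claim that $h_s(x^*)\le4\tau/\rho_t$ in every round $s$ of the block.

Let $z'$ be the average after round $s$ if $x^*$ were played in that round, and put $\ell^*=\ell(x^*,y_s)$. If $z'\in S$, then $h_s(x^*)\le0$. Otherwise let $g'$ be the tangent at $z'$, with slope $\theta'$. The map $z\mapsto z-\pi(z)$ is $1$-Lipschitz and $\|z'-\bar z_t\|\le\tau/t$, so
$$\|\theta'-\theta\|\le\frac{2\tau}{tD_t}=\frac{2\tau}{\rho_t}.$$
We also have $g'(z^\circ)\le0$ and $\|\ell^*-z^\circ\|\le2$. By (3),
$$h_s(x^*)\le g'(\ell^*)\le\langle\theta',\ell^*-z^\circ\rangle\le\langle\theta,\ell^*-z^\circ\rangle+\frac{4\tau}{\rho_t}\le\frac{4\tau}{\rho_t},$$
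as claimed.

Write $R=\mathrm{Reg}(\tau)$. The change in $\rho$ over the block has absolute value at most $\tau$, and conditional mean at most $R+4\tau^2/\rho_t$. Hence
$$\mathbb E[\rho_{t+\tau}^2\mid\text{history}]\le\rho_t^2+2R\rho_t+9\tau^2.$$
This also holds when $\rho_t=0$.

The numbers $v_i=(\mathbb E\rho_{i\tau}^2)^{1/2}$ therefore satisfy $v_{i+1}^2\le(v_i+R)^2+9\tau^2$. By induction, $v_i\le iR+3\tau\sqrt i$. Take $i=\lfloor T/\tau\rfloor$, add at most $\tau$ for the incomplete last block, and divide by $T$. ∎
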